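# Exact memory thresholds for the turnpike property of infinitely delayed stochastic control systems

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider long-run optimal control of dissipative stochastic evolution equations with infinite delay and additive noise. The control acts along the directions of the noise and has a strongly convex cost. The state cost is a Lipschitz, possibly nonconvex, functional of the whole past, and may be almost periodic in time. The memory is described by a probability measure $\alpha$ with a finite moment of order $3/4$. Put $S(N)=\int\min(r,N)\,\alpha(dr)$. We prove that all such problems have a unique optimal stationary regime, and a time-averaged turnpike property, if and only if $\liminf S(N)/\sqrt{\log N}=0$. For compact control sets the exact condition is $\liminf S(N)/\log N=0$. The examples proving necessity are limit periodic in time. For compact control sets and tails of order at least $1/r$, we also give an autonomous example.

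## 1. Introduction.

In models of populations, volatility or climate, a past state may act on the system with a strength that decays only like a power of its age. A basic question for the controller is whether this memory matters in the long run. All good controls may settle into one statistical regime, whatever the initial history. This is a turnpike property. Alternatively, several optimal regimes may coexist.

Most of the theory of stochastic control with delay concerns a fixed horizon. For finite delays, maximum principles were obtained by Chen and Wu [2], by Meng, Shi, Wang and Zhang [16], and by Guatteri and Masiero [10]. Liu, Song and Wang [15] treated general functional dependence in Hilbert spaces. Cheng [3] extended that setting to infinite delay, on a phase space with an exponential weight. On a fixed horizon, however, the history before time zero is only a datum. The decay of the memory becomes decisive when the horizon grows.

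For long horizons, turnpike theorems are known for stochastic linear-quadratic problems (Sun, Wang and Yong [20]) and, in averaged form, for deterministic evolution equations (Trélat and Zhang [21]). Ergodic control has been treated through backward equations by Fuhrman, Hu and Tessitore [7] and, with infinite delay, by Lin, Lise and Touzi [14]. To our knowledge, it has not been determined how slowly the memory may decay before the optimal long-run behaviour ceases to be unique.

We answer this question for the stochastic evolution equation (SEE)
$$
dX(t)=[AX(t)+b(X_t)]\,dt+G\,[u(t)\,dt+dW(t)],\qquad X_0=\gamma, \tag{1.1}
$$
where $X_t$ is the whole past at time $t$, with the cost
$$
J(T,\theta,\gamma;u)=\mathbb E\int_0^T\big[l(\theta+t,X_t)+\psi(u(t))\big]\,dt. \tag{1.2}
$$
The equation is dissipative, $\psi$ is strongly convex on a closed convex set $U$, and $l$ is almost periodic in time, with initial phase $\theta$. The functionals $b$ and $l$ are Lipschitz for the norm $\int\sup_{[-r,0]}|x|\,\alpha(dr)$, where $\alpha$ is a probability measure with a finite moment of order $3/4$. The Lipschitz constant of $l$ may be arbitrarily large. Write $S(N)=\int\min(r,N)\,\alpha(dr)$. Our main result, Theorem 4.3, has two parts.

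- **General control sets.** Every problem of this class has a unique optimal stationary regime, and the time-averaged turnpike property, if and only if
$$\liminf_{N\to\infty}S(N)/\sqrt{\log N}=0. \tag{1.3}$$

- **Compact control sets.** The same holds for every problem with compact $U$ if and only if
$$\liminf_{N\to\infty}S(N)/\log N=0. \tag{1.4}$$

Both conditions allow memories of infinite mean, and neither assumes regularity of the tail. The threshold depends on the strength of the controller. For tails of order $r^{-1}(\log r)^{-p}$ with $0<p\le1/2$, bounded controls always forget the remote past, while unbounded controls can sustain several regimes.

The closest earlier results come from statistical mechanics. For $U=\mathbb R^m$ and $\psi=|u|^2/2$, optimal laws are Gibbs measures relative to Brownian motion. Long-range phase transitions were found by Dyson [5], by Fröhlich and Spencer [6] and, for Brownian paths, by Osada and Spohn [17]. For finitely many spin values, Berbee's uniqueness condition [1], required at all temperatures, has the form (1.4); see also [11, 12]. A square root as in (1.3) occurs in a sufficient condition of Rogers and Thompson [18] for Ising spins, where it is not sharp.

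Our uniqueness proof follows the classical comparison between the energy and the entropy of an interface [19]. General $U$ and $\psi$ give no Gibbs structure, so we replace the entropy by a filtering error, using a computation related to Duncan's formula [4]. The square root appears because optimal controls are essentially of size at most $S$, so that an interface costs at most about $S^2$. Our examples use hierarchical lattices [9], Wells' comparison argument [22], and a recursion modelled on context-tree weighting [23].

Unlike [3], we do not allow multiplicative noise or a delay in the control variable. Our convergence statements carry no rate.

Section 2 introduces the phase space and the stationary solutions. Section 3 studies stationary regimes. Section 4 proves the main theorem, and Section 5 gives examples, including an autonomous problem with two optimal regimes.

## 2. Preliminary.

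### 2.1. Notations and Functional Spaces.

Let $H$ be a real separable Hilbert space and $W$ an $m$-dimensional Brownian motion. Constants $C$ may change between occurrences.

**Assumption 2.1.** $\alpha$ is a probability measure on $[0,\infty)$ with unbounded support, and $\int r^{3/4}\alpha(dr)<\infty$.

This is assumed throughout. Put $w(r)=\alpha([r,\infty))$, so that $S(N)=\int_0^Nw(r)\,dr$. For $x\in C((-\infty,0];H)$ let $|x|_r=\sup_{-r\le s\le0}|x(s)|$. For a path $X$ let $X_t(s)=X(t+s)$, $s\le0$.

**Definition 2.2.** The phase space $C_\alpha$ consists of the paths $x\in C((-\infty,0];H)$ with
$$\|x\|_\alpha:=\int|x|_r\,\alpha(dr)<\infty .$$

It is a Banach space, and $w(r)|x|_r\le\|x\|_\alpha$. Since $r\mapsto|x|_r$ is continuous and nondecreasing, every measure $\alpha'$ satisfies
$$
\alpha'([r,\infty))\le Cw(r)\ \text{ for all }r\quad\Longrightarrow\quad\int|x|_r\,\alpha'(dr)\le C\|x\|_\alpha. \tag{2.1}
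$$

**Remark 2.3.** If $\alpha$ is an exponential law, $\|\cdot\|_\alpha$ dominates the exponentially weighted supremum norm used in [3]. For any $\alpha$, the lag operators $\int K(r)x(-r)\,\alpha(dr)$ with bounded $K$ are bounded on $C_\alpha$.

Let $\mathbb Y$ be the space of *signals* $y\in C(\mathbb R;\mathbb R^m)$ such that $y(0)=0$ and $(1+|n|)^{-3/4}\operatorname{osc}_{[n,n+1]}y\to0$ as $|n|\to\infty$. The supremum of this sequence is a norm $\|y\|$, which makes $\mathbb Y$ a separable Banach space. A two-sided Brownian motion belongs to $\mathbb Y$ and has $\mathbb E\|W\|^2<\infty$, because $\sum_n(1+|n|)^{-3/2}<\infty$. We write $\vartheta_ty=y(t+\cdot)-y(t)$ and
$$
[y]_r=\sup\{|y(t)-y(s)|:\ -r\le s\le t\le0,\ t-s\le1\}\le C(1+r)^{3/4}\|y\|.
$$

We also use a standard entropy bound (see [13]). If $Y=W+\int_0^\cdot u\,dt$ with $u$ progressively measurable and square integrable, the relative entropy of the law of $Y$ on $[0,T]$ with respect to Wiener measure is at most $\frac12\mathbb E\int_0^T|u|^2dt$. Hence, for measurable $\Phi$ of at most linear growth,
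$$
\mathbb E\Big[\Phi(Y)+\tfrac12\int_0^T|u|^2dt\Big]\ge-\log\mathbb E\,e^{-\Phi(W)}. \tag{2.2}
$$

### 2.2. Infinitely delayed stochastic evolution equations.

**Assumption 2.4.** (Dissipativity) $A$ generates a $C_0$-semigroup on $H$ with $\|e^{tA}\|\le e^{-\mu t}$. The operator $G\in\mathcal L(\mathbb R^m,H)$ takes values in $D(A)$. The map $b:C_\alpha\to H$ is Lipschitz with constant $\kappa$, and $0\le\kappa<\mu$.

Put $\rho=\kappa/\mu$. For $\gamma\in C_\alpha$, Picard iteration gives a unique mild solution of (1.1). It depends on $(u,W)$ only through the signal $Y=W+\int_0^\cdot u\,dt$. We now start the equation at time $-\infty$.

**Theorem 2.5.** *Under Assumption 2.4 there is a map $\Xi:\mathbb Y\to C_\alpha$ such that, for a two-sided signal $Y=W+\int_0^\cdot u\,dt$ in $\mathbb Y$, the segments $\bar X_t=\Xi(\vartheta_tY)$ form a mild solution of the SEE on $\mathbb R$. There is a probability measure $\tilde\alpha$ on $[0,\infty)$ such that*
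$$
\|\Xi(y)-\Xi(y')\|_\alpha\le C\int[y-y']_r\,\tilde\alpha(dr), \tag{2.3}
$$
$$
\int r^{3/4}\tilde\alpha(dr)<\infty,\qquad \tilde S(N):=\int\min(r,N)\,\tilde\alpha(dr)\le C(1+S(N)). \tag{2.4}
$$

**Proof.** Set $Z^y(t)=-\int_0^\infty e^{sA}AG\,(y(t)-y(t-s))\,ds$. Integration by parts gives
$$Z^Y(t)=e^{(t-s)A}Z^Y(s)+\int_s^te^{(t-r)A}G\,dY(r).$$
Moreover $|Z^y|_r\le C\,\mathbb E[y]_{r+\zeta'}$, where $\zeta'$ is an auxiliary variable with density proportional to $(1+s)e^{-\mu s}$.

Among paths on $(-\infty,0]$ with $|x|_r=O(1+r^{3/4})$, consider the equation
$$x=Z^y+\mathcal Bx,\qquad(\mathcal Bx)(t)=\int_0^\infty e^{sA}b(x_{t-s})\,ds.$$
Let $\zeta_1,\zeta_2,\dots$ be independent, each the sum of an exponential variable of rate $\mu$ and an independent variable of law $\alpha$. Then
$$|\mathcal Bx-\mathcal Bx'|_r\le\rho\,\mathbb E|x-x'|_{r+\zeta_1}.$$
Since $\mathbb E(\zeta_1+\dots+\zeta_k)^{3/4}\le Ck$, the Picard iterates converge and the solution $x=\Xi(y)$ is unique in this class. Iteration also gives
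$$
|\Xi(y)-\Xi(y')|_r\le\sum_{k\ge0}\rho^k\,\mathbb E|Z^{y-y'}|_{r+\zeta_1+\dots+\zeta_k}.
$$
By uniqueness, the paths $\Xi(\vartheta_ty)$ are segments of a single path, which solves the mild equation.

Integrating the last bound against $\alpha$ gives (2.3). Here $\tilde\alpha$ is the law of $\zeta_0+\zeta'+\zeta_1+\dots+\zeta_{\mathcal N}$, where $\zeta_0$ has law $\alpha$, $\mathbb P(\mathcal N=k)=(1-\rho)\rho^k$, and all variables are independent. Subadditivity of $r^{3/4}$ and of $\min(r,N)$ yields (2.4). ∎

**Lemma 2.6.** *Let $X,X'$ solve (1.1) with the same signal and with histories $\gamma,\gamma'$. Then $\|X_t-X'_t\|_\alpha\le\varepsilon(t,\gamma-\gamma')$, where $\varepsilon$ does not depend on the signal, is at most $C\|\gamma-\gamma'\|_\alpha$, and tends to zero as $t\to\infty$.*

**Proof.** For $0\le s\le t$, the difference $\Delta=X-X'$ satisfies
$$|\Delta(t)|\le e^{-\mu(t-s)}|\Delta(s)|+\kappa\int_s^te^{-\mu(t-r)}\|\Delta_r\|_\alpha\,dr .$$
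Since $\|\Delta_r\|_\alpha\le\sup_{[0,r]}|\Delta|+\|\Delta_0\|_\alpha$, we get $|\Delta|\le B:=2\|\Delta_0\|_\alpha/(1-\rho)$ on $[0,\infty)$. Thus $n(t):=\sup_{s\ge t}\|\Delta_s\|_\alpha\le2B$. On $[2t,\infty)$ we have $|\Delta|\le Be^{-\mu t}+\rho\,n(t)$, and therefore
$$
n(4t)\le\rho\,n(t)+Be^{-\mu t}+\int_{r>2t}(B+|\Delta_0|_r)\,\alpha(dr).
$$
Iterating this inequality proves the claim. ∎

## 3. Stationary regimes and the cost of switching.

By Theorem 2.5, the state cost can be written as a function of the signal. This section uses only the following properties of that reduced problem.

**Assumption 3.1.**

(i) $\Theta$ is a compact metric space with a continuous flow $\theta\mapsto\theta+t$ of isometries whose orbits are dense.

(ii) $U\subset\mathbb R^m$ is closed and convex, with $0\in U$. The function $\psi:U\to[0,\infty)$ is continuous, and $\psi-\frac\nu2|\cdot|^2$ is convex for some $\nu>0$.

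(iii) $g:\Theta\times\mathbb Y\to\mathbb R$ is continuous, and $|g(\theta,y)-g(\theta,y')|\le L\int[y-y']_r\,\tilde\alpha(dr)$, with $\tilde\alpha$ as in (2.4).

Part (i) describes almost periodic time dependence, and a one-point space $\Theta$ gives the autonomous case. Such a flow has a unique invariant probability measure, which has full support. Part (ii) implies $\psi(v)\ge\frac\nu4|v|^2-C$.

### 3.1. Optimal regimes.

Let $\Omega=\Theta\times\mathbb Y\times\mathbb Y$, with coordinates $(\theta,W,a)$, and let $\vartheta_t$ also denote the product flow. Put $Y=W+a$. Let $u(t)$ be the left derivative of $a$ if it exists and lies in $U$, and $0$ otherwise. Let $\mathcal G_t$ be generated by $\theta$ and the increments of $W$ and $a$ before time $t$. Let $\mathcal Y_t$ be generated by $\theta$ and the increments of $Y$ before time $t$.

**Definition 3.2.** A law $P$ on $\Omega$ is *admissible* if:

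- $a$ is almost surely absolutely continuous, with derivative in $U$;
- $e(P):=\sup_n\mathbb E\int_n^{n+1}|u|^2dt<\infty$;
- for every $s$, the process $(W(s+t)-W(s))_{t\ge0}$ is a Brownian motion independent of $\mathcal G_s$.

Its cost is $c(P)=\mathbb E[g(\theta,Y)+\int_0^1\psi(u)\,dt]$. A *regime* is a shift-invariant admissible law. A regime is *optimal* if its cost equals $\lambda$, the infimum of $c$ over all regimes.

**Lemma 3.3.** *For each $M$, the admissible laws with $e(P)\le M$ form a weakly compact convex set. On this set $\mathbb E\|Y\|^2\le C(1+M)$ and $c$ is lower semicontinuous. The optimal regimes form a nonempty compact convex set whose extreme points are ergodic.*

**Proof.** The sublevel sets of $a\mapsto\sum_n(1+|n|)^{-5/4}\int_n^{n+1}|\dot a|^2$ are compact in $\mathbb Y$. This function dominates $\|a\|^2$ and has expectation at most $CM$. This gives tightness and the moment bound.

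By convexity, the functionals $\int|\dot a|^2$ and $\int\psi(\dot a)$ over bounded intervals are lower semicontinuous, when set to $+\infty$ unless $a$ is absolutely continuous with $\dot a\in U$. The Brownian condition is linear in $P$ and can be tested on bounded continuous functions. Finally $|g|\le C(1+\|Y\|)$ is uniformly integrable. This proves the first two assertions.

For regimes, $c(P)\ge\frac\nu4e(P)-C(1+e(P)^{1/2})$. Hence the optimal set is nonempty, compact and convex.

Let $P$ be optimal and let $B$ be an invariant event with $0<P(B)<1$. Approximate $B$ by events in $\mathcal G_t$ and shift them back in time. This shows that, for every $s$, $B\in\mathcal G_s$ up to a null set. So $P(\cdot|B)$ and $P(\cdot|B^c)$ are regimes. Both are optimal because $c$ is affine, so $P$ is not extreme. ∎

The next lemma shows that any part of the control that cannot be read from the signal is wasted.

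**Lemma 3.4.** *Let $P$ be a regime of finite cost. Let $k$ be a $\mathcal Y_0$-measurable, $U$-valued Borel version of $\mathbb E[u(0)|\mathcal Y_0]$. Then*
$$
c(P)\ge\lambda+\frac\nu2\,\mathbb E|u(0)-k|^2. \tag{3.1}
$$
*An optimal regime has the feedback form $u(t)=k\circ\vartheta_t$, and it is determined by the law of $(\theta,Y)$.*

**Proof.** By stationarity, $\hat u(t):=k\circ\vartheta_t=\mathbb E[u(t)|\mathcal Y_t]$. After any time $s$, the increments of $\hat W=Y-\int_0^\cdot\hat u\,dt$ form a continuous $(\mathcal Y_t)$-martingale with Brownian quadratic variation. By Lévy's theorem, the law of $(\theta,\hat W,\int_0^\cdot\hat u\,dt)$ is a regime. It has the same signal, so
$$\lambda\le\mathbb E[g(\theta,Y)+\psi(k)].$$
The conditional Jensen inequality for $\psi-\frac\nu2|\cdot|^2$ now gives (3.1).

If $P$ is optimal, then $u=\hat u$. So $a$ is the finite variation part of $Y$ in the filtration $(\mathcal Y_t)$, and this is determined by the law of $(\theta,Y)$. ∎

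### 3.2. The size of optimal controls.

**Lemma 3.5.** *There are levels $h_N\le C(1+S(N^4))$, $N\ge1$, with the following property. If $P$ is an optimal regime and $P^N$ is the regime with control $u^N=u\mathbf 1_{\{|u|\le h_N\}}$, then*
$$
c(P^N)\le\lambda+CN^{-2},\qquad\mathbb E\int_0^1|u-u^N|\,dt\le CN^{-2}.
$$
*If $U$ is compact, $h_N$ may be taken constant.*

**Proof.** For compact $U$, take $h_N=\max_U|v|$. In general, choose $h_0\ge1$ such that $\psi(v)-\psi(0)\ge\frac\nu8|v|^2$ for $|v|\ge h_0$, and put
$$h=h_N=h_0+16L\tilde S(N^4)/\nu .$$
Let $d=\int_0^\cdot(u-u^N)\,dt$ and $\varepsilon=\mathbb E\int_0^1|u-u^N|^2dt$. Then $\mathbb E\int_0^1|u-u^N|\,dt\le\varepsilon/h$.

The quantity $[d]_r$ is bounded by both the $L^1$ norm and the $L^2$ norm of $u-u^N$ on $[-r,0]$. Hence $\mathbb E[d]_r\le\min(r\varepsilon/h,\sqrt{r\varepsilon})$. Use the first bound for $r\le N^4$ and the second for $r>N^4$. By (2.4),
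$$
0\le c(P^N)-\lambda\le-\frac\nu8\varepsilon+\frac{L\tilde S(N^4)}h\,\varepsilon+\frac{C\sqrt\varepsilon}N\le-\frac\nu{16}\varepsilon+\frac{C\sqrt\varepsilon}N .
$$
Thus $\sqrt\varepsilon\le C/N$, and both estimates follow. ∎

### 3.3. Uniqueness of the optimal regime.

**Theorem 3.6.** *Let Assumption 3.1 hold. Suppose that (1.3) holds, or that $U$ is compact and (1.4) holds. Then there is exactly one optimal regime.*

**Proof.** Suppose not. By Lemma 3.3 and the Krein–Milman theorem, there are two distinct ergodic optimal regimes $P,P'$. By Lemma 3.4 their laws of $(\theta,Y)$ differ.

*Step 1: a common noise.* The law of $(\theta,W)$ is the same under $P$ and $P'$. Let $\mathbb P$ be the law of $(\theta,W,a,a')$ under which $a$ and $a'$ are conditionally independent given $(\theta,W)$, with the conditional laws given by $P$ and $P'$. This law is stationary.

The increments of $W$ after time $s$ are independent of $\mathcal G_s$ under each regime. So, given $(\theta,W)$, the conditional laws of the increments of $a$ and $a'$ before $s$ depend only on $\theta$ and the increments of $W$ before $s$. As in the Yamada–Watanabe construction, it follows that $W$ is Brownian in the joint filtration. Write $u,u'$ for the controls and $Y,Y'$ for the signals.

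*Step 2: switching.* Fix $\ell\ge1$, to be chosen in Step 3. For a large integer $M$ put $N=(M+1)\ell$. Let $(\tau_j)_{j\in\mathbb Z}$ be independent, uniform on $\{\ell,2\ell,\dots,M\ell\}$, and independent of everything else. With the truncated controls of Lemma 3.5, define
$$
v=u^N\ \text{ on }[jN,jN+\tau_j),\qquad v=(u')^N\ \text{ on }[jN+\tau_j,(j+1)N).
$$
Let $Y^v$ be the signal of $v$. The law of $(\theta,W,\int_0^\cdot v\,dt)$ is admissible and $\vartheta_N$-invariant. Its average $R$ over the shifts in $[0,N]$ is a regime.

Consider a time at distance $t$ after the last switch. The difference between $Y^v$ and the truncated signal currently followed is $2h_N$-Lipschitz, and it has been constant for a time $t$. The two values of $g$ therefore differ by at most $2Lh_N\tilde\alpha((t,\infty))$. There are two switches per period, so
$$
N\,c(R)\le N\lambda+C/N+4Lh_N\tilde S(N).
$$
Apply Lemma 3.4 to $R$. We obtain a process $\hat v$, bounded by $h_N$ and progressively measurable for the filtration $(\mathcal Y^v_t)$ of $(\theta,Y^v)$, with
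$$
\frac\nu2\,\mathbb E\int_0^N|v-\hat v|^2dt\le C/N+4Lh_N\tilde S(N). \tag{3.2}
$$

*Step 3: the signal reveals the switching time.* There are $r_0>0$ and a bounded Lipschitz function $\varphi$ on $\Theta\times C([-r_0,0];\mathbb R^m)$ whose means under $P$ and $P'$ are $-1$ and $1$. Let $f(t),f'(t),f^v(t)$ be its values at time $t$ along $Y,Y',Y^v$.

By the ergodic theorem we can fix $\ell>r_0+4r_0\|\varphi\|_\infty+2$, independently of $M$, such that each of the events
$$
\Big\{\int_{\tau_0-t}^{\tau_0}f\le-\frac t2\ \text{ for all }t\ge\ell\Big\},\qquad\Big\{\int_{\tau_0}^{\tau_0+t}f'\ge\frac t2\ \text{ for all }t\ge\ell\Big\}
$$
has probability at least $7/8$. Moreover,
$$
\int_\ell^{\tau_0}|f^v-f|+\int_{\tau_0}^N|f^v-f'|\le2r_0\|\varphi\|_\infty+C\int_0^N\big(|u-u^N|+|u'-(u')^N|\big)\,dt .
$$
By Lemma 3.5, for large $M$ the last term is at most $1$ with probability at least $7/8$.

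On the intersection of these three events, $\tau_0$ is the unique minimizer of $t\mapsto\int_\ell^tf^v$ over $\{\ell,\dots,M\ell\}$. So the first minimizer $\hat\tau$ is $\mathcal Y^v_N$-measurable and satisfies $\mathbb P(\hat\tau=\tau_0)\ge1/2$.

*Step 4: the filtering error.* Include all the $\tau_j$ in the joint filtration, and define
$$
d\mathbb Q_0=e^{-\int_0^Nv\,dW-\frac12\int_0^N|v|^2dt}\,d\mathbb P,\qquad d\mathbb Q_1=e^{\int_0^N\hat v\,dY^v-\frac12\int_0^N|\hat v|^2dt}\,d\mathbb Q_0 .
$$
These are probability measures because $v$ and $\hat v$ are bounded.

The measure $\mathbb Q_0$ agrees with $\mathbb P$ on the joint past at time $0$. Under $\mathbb Q_0$, the process $Y^v$ on $[0,N]$ is a Brownian motion independent of that past. Since $\tau_0$ is independent of $\mathcal Y^v_0$, it is $\mathbb Q_0$-independent of $\mathcal Y^v_N$. The density $d\mathbb Q_1/d\mathbb Q_0$ is $\mathcal Y^v_N$-measurable, so $\mathbb Q_1(\hat\tau=\tau_0)=1/M$.

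A direct computation gives
$$\log\frac{d\mathbb P}{d\mathbb Q_1}=\int_0^N(v-\hat v)\,dW+\frac12\int_0^N|v-\hat v|^2dt .$$
Apply the entropy inequality $\mathbb E F\le\mathbb E\log\frac{d\mathbb P}{d\mathbb Q_1}+\log\mathbb E_{\mathbb Q_1}e^F$ with $F=\mathbf 1_{\{\hat\tau=\tau_0\}}\log M$. It yields
$$
\tfrac12\log M\le\tfrac12\,\mathbb E\int_0^N|v-\hat v|^2dt+\log2 .
$$
Together with (3.2) and (2.4), this gives
$$
\log M\le C+Ch_N(1+S(N)),\qquad N=(M+1)\ell,
$$
for all large $M$. If $U$ is compact, $h_N$ is constant and this contradicts (1.4). In general the right side is at most $C(1+S(N^4))^2$. Since $S$ is nondecreasing, this contradicts (1.3). ∎

## 4. Optimal Control Problem.

### 4.1. Formulation of the optimal control problem.

An admissible control on $[0,T]$ is a square integrable, progressively measurable, $U$-valued process on some filtered probability space carrying the Brownian motion $W$. For $\theta\in\Theta$ and $\gamma\in C_\alpha$, let $V(T,\theta,\gamma)$ be the infimum of (1.2).

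**Assumption 4.1.** $l:\Theta\times C_\alpha\to\mathbb R$ is continuous, and Lipschitz in its second variable uniformly in the first.

An *$\alpha$-problem* is any choice of $H,m,A,G,b,\Theta,U,\psi,l$ satisfying Assumptions 2.4, 3.1(i)–(ii) and 4.1. Its regimes are those of Section 3 with $g(\theta,y)=l(\theta,\Xi(y))$. This function satisfies Assumption 3.1(iii) by (2.3).

An *observable* is a bounded function $f$ with the regularity in Assumption 4.1. Controls $u_n$ on $[0,T_n]$, with $T_n\to\infty$, are *asymptotically optimal* for $(\theta,\gamma)$ if
$$J(T_n,\theta,\gamma;u_n)\le V(T_n,\theta,\gamma)+o(T_n).$$

**Definition 4.2.** A problem has the *turnpike property* if there is a probability measure $\pi$ on $\Theta\times C_\alpha$ such that
$$
\mathbb E\Big|\frac1{T_n}\int_0^{T_n}f(\theta+t,X^n_t)\,dt-\int f\,d\pi\Big|\longrightarrow0 \tag{4.1}
$$
for every $(\theta,\gamma)$, every observable $f$, and the states $X^n$ of every asymptotically optimal sequence.

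**Theorem 4.3.** *Let $\alpha$ satisfy Assumption 2.1. The following are equivalent:*

(a) *$\liminf_{N\to\infty}S(N)/\sqrt{\log N}=0$;*

(b) *every $\alpha$-problem has exactly one optimal regime;*

(c) *every $\alpha$-problem has the turnpike property.*

*If (b) and (c) are restricted to problems with compact $U$, each of them is equivalent to $\liminf_{N\to\infty}S(N)/\log N=0$.*

The proof is completed in Section 4.3. We begin with the implication from (b) to (c).

**Proposition 4.4.** *For every $\alpha$-problem and every $(\theta,\gamma)$, we have $V(T,\theta,\gamma)/T\to\lambda$. If the optimal regime $P^*$ is unique, the turnpike property holds, and $\pi$ is the law of $(\theta,\Xi(Y))$ under $P^*$.*

**Proof.** Let $P$ be an ergodic optimal regime, and put
$$\omega_\delta(y)=\sup_{d(\theta_1,\theta_2)\le\delta}|g(\theta_1,y)-g(\theta_2,y)|.$$
Condition $P$ on the event that its first coordinate is within $\delta$ of the given $\theta$. Use the resulting control from the history $\gamma$. The flow is isometric, so Lemma 2.6 and the $L^1$ ergodic theorem give
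$$\limsup_{T\to\infty} V(T,\theta,\gamma)/T\le\lambda+\mathbb E_P\,\omega_\delta(Y).$$
The last term tends to zero with $\delta$, by dominated convergence.

Now take controls $u_n$ whose costs $J_n$ are at most $CT_n$. Extend $u_n$ by zero outside $[0,T_n]$, and give $W$ an independent past. This defines an admissible law $P_n$. Let $\bar P_n$ be its average over the shifts in $[0,T_n]$. Then $\bar P_n$ is admissible, and
$$e(\bar P_n)\le e_n:=T_n^{-1}\,\mathbb E\int_0^{T_n}|u_n|^2dt .$$
The initial segment $\Xi(Y)$ depends only on the past of $W$. So Lemma 2.6 gives
$$
\sup_n\mathbb E\|X^n_t-\Xi(\vartheta_tY)\|_\alpha\to0\quad\text{as }t\to\infty. \tag{4.2}
$$
Consequently,
$$J_n/T_n=\mathbb E_{\bar P_n}g+T_n^{-1}\,\mathbb E\int_0^{T_n}\psi(u_n)\,dt+o(1).$$
The right side is at least $\frac\nu4e_n-C(1+\sqrt{e_n})$, so $(e_n)$ is bounded. Also $c(\bar P_n)\le J_n/T_n+o(1)$.

By Lemma 3.3, $(\bar P_n)$ is relatively compact. Its limit points are shift invariant, hence regimes. Lower semicontinuity gives $\liminf J_n/T_n\ge\lambda$, which proves the first assertion. It also shows that, for asymptotically optimal controls, every limit point is optimal.

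If $P^*$ is unique, then $\bar P_n\to P^*$ and $P^*$ is ergodic. On $\Omega$ define the bounded continuous functions
$$F=f(\theta,\Xi(Y)),\qquad F_s=\Big|\frac1s\int_0^sF\circ\vartheta_t\,dt-\mathbb E_{P^*}F\Big|.$$
By (4.2), for fixed $s$ the left side of (4.1) is at most $\mathbb E_{\bar P_n}F_s+o(1)$. Let $n\to\infty$, and then $s\to\infty$. ∎

### 4.2. Necessary Conditions.

From now on $\xi(z)=\max(-1,\min(z,1))$. The next theorem shows that the turnpike property can fail even for exactly optimal controls.

**Theorem 4.5.** *Consider the cases*
$$\text{(I)}\quad\liminf S(N)/\log N>0,\qquad\qquad\text{(II)}\quad\liminf S(N)/\sqrt{\log N}>0 .$$
*In each case there is a scalar $\alpha$-problem with*
$$dX=(-X+u)\,dt+dW,\qquad\psi(u)=u^2/2,$$
*and with $l$ limit periodic in time, which does not have the turnpike property. The set $U$ is a compact interval in case (I), and $U=\mathbb R$ in case (II).*

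*More precisely, there is an observable $f$ such that, for $\theta=0$, $\gamma=0$ and $T=2^{n+1}$ with $n$ large, some optimal control satisfies*
$$\mathbb E\Big|\frac1T\int_0^Tf(t,X_t)\,dt-z\Big|\ge\frac18\qquad\text{for all }z\in\mathbb R.$$

**Proof.** *Step 1: the memory available at each scale.* For $j,k\ge0$ put
$$
K_j=4^j\int_{r\ge2^{j+2}}\frac{\alpha(dr)}r+\mathbf 1_{\{2^jw(2^{j+2})\ge1\}},\qquad\Sigma_k=\sum_{j\le k}K_j .
$$
We claim that
$$
\sum_j2^{-j}K_j|x|_{2^{j+2}}\le C\|x\|_\alpha, \tag{4.3}
$$
$$
\Sigma_k\le C2^{k/4},\qquad\Sigma_{k+1}\le5\Sigma_k+1,\qquad\Sigma_k\ge\min\Big\{\frac k2,\frac{S(2^{k/2})-8}{64}\Big\}. \tag{4.4}
$$
For the integral part of $K_j$, (4.3) follows from $\sum_{2^{j+2}\le r}2^j/r\le1$. For the indicator part, consider the indices with $2^{j+2}\ge r$ and indicator $1$. The sum of $2^{-j}$ over them is at most twice its first term, hence at most $2w(r)$. So (2.1) applies.

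The first bound in (4.4) follows from $w(r)\le Cr^{-3/4}$, and the second from $K_{j+1}\le4K_j+1$. If the indicator equals $1$ for all $j\in[k/2,k]$, then $\Sigma_k\ge k/2$. If it vanishes for one such $j$, then
$$S(2^{k/2})\le S(2^{j+2})\le8+\int_{4\le r<2^{j+2}}r\,\alpha(dr)\le8+64\Sigma_k .$$
This proves (4.4). For large $k$ we thus have $\Sigma_k\ge ck$ in case (I) and $\Sigma_k\ge c\sqrt k$ in case (II), with $c>0$.

Let $k_0\ge4$ be large. Replace $K_{k_0}$ by $\Sigma_{k_0}$, and replace the earlier $K_j$ by zero. This preserves $\Sigma_k$ for $k\ge k_0$, and it preserves (4.3) with a new constant. Define
$$
R_k=\begin{cases}1&\text{in case (I)},\\ \Sigma_k&\text{in case (II)},\end{cases}\qquad\Gamma_j=\beta K_jR_j,\qquad D_k=\sum_{j=k_0}^k\Gamma_j .
$$
Then $D_k=\beta\Sigma_k$ in case (I) and $D_k\ge\beta\Sigma_k^2/2$ in case (II). Fix $\beta\ge4$, independently of $k_0$, so that $D_k\ge4k$ for all $k\ge k_0$.

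*Step 2: vertices.* The *level* of a nonzero integer is the exponent of $2$ in it. A *vertex* is a nonzero integer of level at least $k_0$. For $k\ge k_0$ we define a step function $\phi_k$ supported in $[-r_k,0]$.

- In case (II), $\phi_k=\Sigma_k^{-1}\mathbf 1_{(-1,0]}$ and $r_k=1$.
- In case (I), let $n_k$ be the largest power of $2$ not exceeding $\Sigma_k$. Then $\phi_k$ equals $1/n_k$ on the unit intervals with right endpoints $-(2i-1)n_k$, $1\le i\le n_k$, and vanishes elsewhere. Here $r_k=2n_k^2$.

Let $j(k)$ be the least $j\ge k_0$ with $2^j\ge r_{k+1}$. If $k_0$ is large enough, then for all $k\ge k_0$,
$$
r_{k+1}\le2^k,\qquad\sum_{j=j(k)}^k\Gamma_j\ge D_k/2. \tag{4.5}
$$
Only case (I) needs an argument. There $r_{k+1}\le C2^{k/2}$ by (4.4). If $j(k)>k_0$, the omitted part of $D_k$ is
$$\beta\Sigma_{j(k)-1}\le C\beta r_{k+1}^{1/4}\le C\beta\Sigma_k^{1/2},$$
with $C$ independent of $k_0$. This proves (4.5).

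For a vertex $t$ of level $k$, set
$$
B_t=\int\phi_k(s-t)\,[dX(s)+X(s)\,ds],\qquad\eta_t=\xi(B_t).
$$
The functional $B_t$ is linear, is defined for every continuous path, and satisfies $|B_t|\le3R_k^{-1}\sup_{[t-r_k,t]}|X|$. Along the state equation, $B_t=\int\phi_k(s-t)\,dY(s)$ for $t>0$.

Different vertices use disjoint unit intervals. In case (I), the right endpoints used by $t$ are odd multiples of $n_k$, and two vertices with the same $n_k$ are at least $r_k$ apart. So under Wiener measure the $B_t$, $t>0$, are independent centered Gaussian variables. Their variances are $v_k=1/n_k$ in case (I) and $v_k=\Sigma_k^{-2}$ in case (II).

*Step 3: the cost.* For a vertex $t$ of level $k$, put $B^j_t=B_t$ if $r_k\le2^j$, and $B^j_t=0$ otherwise. Put $B^j_0=0$. Let $\chi(z)=6z(1-z)$ and $t_j=2^j\lfloor s/2^j\rfloor$. Define
$$
l(s,X_s)=-\sum_{j\ge k_0}2^{-j}\Gamma_j\,\chi\Big(\frac{s-t_j}{2^j}\Big)\Big[\xi(B^j_{t_j-2^j})\,\xi(B^j_{t_j})+|B^j_{t_j}|\Big].
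$$
The $j$-th term reads the path on $[s-2^{j+2},s]$ and involves only vertices of level at least $j$. Its Lipschitz constant in the supremum norm is therefore at most $C2^{-j}\Gamma_j/R_j=C\beta2^{-j}K_j$. By (4.3), $l(s,\cdot)$ is Lipschitz on $C_\alpha$, uniformly in $s$.

Replacing $B_t$ by zero at all vertices of level at least $p$ gives a continuous, $2^p$-periodic function with the same Lipschitz bound. For each path, these functions converge to $l$ uniformly in $s$. This follows from (4.3) and dominated convergence, because $r_p\to\infty$ in case (I) and $R_p\to\infty$ in case (II).

Hence $l$ extends continuously to the dyadic solenoid $\Theta=\varprojlim\mathbb R/2^p\mathbb Z$, which satisfies Assumption 3.1(i). Take $U=[-6\beta,6\beta]$ in case (I) and $U=\mathbb R$ in case (II). We have defined an $\alpha$-problem.

*Step 4: the optimal law.* Let $\theta=0$, $\gamma=0$ and $T=2^{n+1}$ with $n>k_0$. Join two vertices $t-2^j$ and $t$ of $(0,T)\cap2^j\mathbb Z$, $j\ge k_0$, by an edge $e$ of weight $\Gamma_e=\Gamma_j$ whenever both have $r_k\le2^j$. Since $\int_0^1\chi=1$,
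$$
\int_0^Tl(s,X_s)\,ds=\Phi(Y):=-\sum_{e=\{t,t'\}}\Gamma_e\,\eta_t\eta_{t'}-\sum_{0<t<T}c_t|B_t|,
$$
where the last sum is over vertices. By (4.5), $D_k/2\le c_t\le D_k$ at a vertex of level $k$.

The function $\Phi$ is Lipschitz in the unit increments of $Y$. A vertex has at most two edges at each scale, and each increment enters at most one $B_t$. So in case (I), the Lipschitz constant of $\Phi$ in each single increment is at most $3D_k/n_k\le6\beta$.

Let $\mathbb Q$ have density proportional to $e^{-\Phi}$ with respect to Wiener measure. By Itô's formula and Girsanov's theorem, under $\mathbb Q$ we have $Y=W+\int_0^\cdot u\,ds$ with a Brownian motion $W$. Here $u(s)$ is the logarithmic derivative, in the current unit increment, of the Wiener conditional expectation of $e^{-\Phi}$ at time $s$. Thus $u$ is bounded, and $|u|\le6\beta$ in case (I).

This control is admissible. Its cost is $\mathbb E_{\mathbb Q}\Phi$ plus the relative entropy of $\mathbb Q$, and this sum equals $-\log\mathbb Ee^{-\Phi(W)}$. By (2.2), the control is optimal.

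*Step 5: comparison with an Ising model.* Tilting the Gaussian law of $B_t$ by $e^{c_t|B_t|}$ gives a density proportional to $\exp(-(|z|-c_tv_k)^2/2v_k)$. In both cases $c_tv_k\ge\beta/4\ge1$. The resulting law $m_t$ of $\eta_t$ is therefore symmetric, and it gives mass at least $1/2$ to $\{-1,1\}$. Under $\mathbb Q$, the law of $(\eta_t)$ is proportional to
$$\exp\Big(\sum_e\Gamma_e\eta_t\eta_{t'}\Big)\prod_tm_t(d\eta_t).$$

Let $\langle\cdot\rangle$ denote expectation for spins $\sigma_t=\pm1$ with weight $\exp(\frac12\sum_e\Gamma_e\sigma_t\sigma_{t'})$. We show, following Wells [22], that
$$
\mathbb E_{\mathbb Q}[\eta_s\eta_t]\ge\tfrac12\langle\sigma_s\sigma_t\rangle. \tag{4.6}
$$
Put $y_t=\sigma_t/\sqrt2$. Up to a positive factor, the difference of the two sides is the integral of
$$(\eta_s\eta_t-y_sy_t)\exp\sum_{e=\{i,i'\}}\Gamma_e(\eta_i\eta_{i'}+y_iy_{i'})$$
against the product of the $m_i$ and of uniform signs. This function is a power series in the variables $\eta_i\pm y_i$ with nonnegative coefficients. So it suffices to show that $\mathbb E(\eta+y)^p(\eta-y)^q\ge0$ at each site.

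This expectation vanishes if $p+q$ is odd, and it is nonnegative if $p$ and $q$ are even. If both are odd, we may assume $p\ge q$. The expectation then equals $\mathbb E[(\eta^2-\frac12)^qQ(\eta)]$, where $Q(\eta)=\mathbb E_y(\eta+y)^{p-q}$ is an even polynomial with nonnegative coefficients. The integrand equals $2^{-q}Q(1)$ with probability at least $1/2$, and it is never below $-2^{-q}Q(1)$. This proves (4.6).

*Step 6: long-range order.* Each vertex $t\in(0,T)$ of level $k<n$ has a parent $t'=t\pm2^k\in(0,T)$ of level $k+1$. By Griffiths' inequality [8], deleting edges of a ferromagnetic Ising model cannot increase $\langle\sigma_t\sigma_{t'}\rangle$. Keep only the edges between $t$ and $t'$ of lengths $2^j$ with $j(k)\le j\le k$. All of these are present, because the vertices involved have level at most $k+1$.

Consider a dyadic subinterval of length $2^j$ with the retained edges inside it. Let $\delta_j$ be the odds that its endpoints have opposite spins. Odds multiply for graphs in parallel, and two copies in series give $2\delta/(1+\delta^2)\le2\delta$. Thus
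$$\delta_{j(k)}=e^{-\Gamma_{j(k)}},\qquad\delta_j\le2e^{-\Gamma_j}\delta_{j-1}.$$
By (4.5), the probability that $\sigma_t\ne\sigma_{t'}$ is at most $\delta_k\le2^ke^{-D_k/2}\le2^{-k}$.

Following parents up to the vertex $T/2$, we find that $\sigma_t\ne\sigma_{T/2}$ with probability at most $2^{1-k_0}\le1/8$. Hence $\langle\sigma_s\sigma_t\rangle\ge1/2$. By (4.6), $\mathbb E_{\mathbb Q}[\eta_s\eta_t]\ge1/4$ for all vertices $s,t\in(0,T)$.

Define $f(s,X_s)=\chi((s-t_{k_0})/2^{k_0})\,\eta_{t_{k_0}}$ if $t_{k_0}$ has level exactly $k_0$, and $f=0$ otherwise. This is a periodic observable. Its time average $Z$ is half the mean of the $\eta_t$ over the vertices of level $k_0$.

Under $\mathbb Q$, the variable $Z$ is symmetric, $|Z|\le1/2$, and $\mathbb EZ^2\ge1/16$. Therefore $\mathbb E|Z-z|\ge\mathbb E|Z|\ge1/8$ for every $z$. ∎

### 4.3. Sufficient Conditions.

**Proof of Theorem 4.3.** Theorem 3.6 gives (a)⇒(b). Proposition 4.4 gives (b)⇒(c). Case (II) of Theorem 4.5 gives (c)⇒(a). For compact control sets, use the compact case of Theorem 3.6 and case (I) of Theorem 4.5. ∎

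Below the threshold we can also compare the laws at individual times.

**Corollary 4.6.** *Consider an $\alpha$-problem for which (1.3) holds, or for which $U$ is compact and (1.4) holds. Let $X^n$ and $\tilde X^n$ be the states of asymptotically optimal controls on $[0,T_n]$, for $(\theta,\gamma)$ and $(\theta,\tilde\gamma)$ respectively. Then for every observable $f$,*
$$
\frac1{T_n}\int_0^{T_n}\big|\mathbb Ef(\theta+t,X^n_t)-\mathbb Ef(\theta+t,\tilde X^n_t)\big|^2dt\longrightarrow0 .
$$
*In the autonomous case, the second expectation may be replaced by $\int f\,d\pi$.*

**Proof.** Consider the doubled reduced problem, with control set $U\times U$ and costs $g(\theta,y)+g(\theta,\tilde y)$ and $\psi(v)+\psi(\tilde v)$. It satisfies Assumption 3.1, so it has a unique optimal regime. Its optimal cost is at least $2\lambda$, since the marginals of a regime are regimes.

Run two asymptotically optimal sequences independently. As in Proposition 4.4, their time-averaged joint laws are relatively compact, and every limit point is a regime of cost $2\lambda$. So these laws converge to the unique optimal regime of the doubled problem.

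Apply this to the pairs $(X^n,X^n)$, $(X^n,\tilde X^n)$ and $(\tilde X^n,\tilde X^n)$, using independent copies and (4.2). The time averages of the three products of expectations have the same limit. Expanding the square proves the first claim. For the second, let $\tilde X^n$ be driven by the control of $P^*$ and use Lemma 2.6. ∎

## 5. Application.

### 5.1. Explicit memory laws.

Suppose that $w(r)\asymp r^{-1}(\log r)^{-p}$ as $r\to\infty$. For $p<1$ we have $S(N)\asymp(\log N)^{1-p}$. Theorem 4.3 gives the following answers to the question of whether every problem has the turnpike property.

| | $p\le0$ | $0<p\le1/2$ | $p>1/2$ |
|---|---|---|---|
| compact $U$ | no | yes | yes |
| general $U$ | no | no | yes |

**Remark 5.1.** For $p\le1$ the mean of $\alpha$ is infinite, and the relative values $V(T,\gamma)-V(T,0)$ need not stay bounded. Take $H=\mathbb R$, $b=0$, $l(x)=\int x(-r)\,\alpha(dr)$ and $\gamma(s)=\min(1,-s)$. For any control, the costs from the histories $\gamma$ and $0$ differ by at least $S(T)-1$. So our theorem covers cases in which the relative values diverge.

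As an infinite-dimensional example, consider a heat equation on $(0,1)$ with Dirichlet conditions, driven through a noisy actuator with distributed delay:
$$
\partial_ty=\partial_{xx}y+\int\big[F(y(t-r))+h\,z(t-r)\big]\,\alpha(dr),\qquad dz=(-z+u)\,dt+dW .
$$
Here $h\in L^2(0,1)$, and $F:\mathbb R\to\mathbb R$ has Lipschitz constant less than $1$. Assumption 2.4 holds with $\mu=1$ for the norm $(\|y\|_{L^2}^2+M^2z^2)^{1/2}$, once $M$ is large. Under (1.3), every cost satisfying Assumptions 3.1(i)–(ii) and 4.1 leads to a single optimal regime.

### 5.2. An autonomous problem with two optimal regimes.

**Theorem 5.2.** *Suppose that $w(r)\ge c/r$ for $r\ge1$, with $c>0$. Then there is an autonomous $\alpha$-problem with $dX=(-X+u)\,dt+dW$, $\psi(u)=u^2/2$, compact $U$ and bounded $l$, which has two optimal regimes $P_\pm$ satisfying $\pm\mathbb E_{P_\pm}\xi(X(0))\ge3/4$. This problem does not have the turnpike property.*

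**Proof.** Let $\mathcal L=\frac12\partial_z^2-z\partial_z$. It is self-adjoint in $L^2(\mathsf n)$, where $\mathsf n=N(0,\frac12)$. Let $\lambda_1>0$ be the Rayleigh quotient of $-\mathcal L$ at a fixed nonzero function in $C_c^\infty(2,\infty)$. Put
$$\beta=4\lambda_1,\qquad B=\max(3,e^{\lambda_1}),\qquad e^{K/2}=(2B+2)^2,\qquad U=[-\beta,\beta],$$
$$q_0(z)=\beta\min\{1,(2-|z|)^+\},\qquad q_\pm=q_0+\beta(1\mp\xi).$$
By symmetry, the operators $-\mathcal L+q_\pm$ have the same lowest eigenvalue $\lambda_0$. Since $q_+$ vanishes on $[2,\infty)$, we have $0\le\lambda_0\le\lambda_1$.

*Step 1: the cost.* For a path $x$, a number $s$, and an interval $I$ of length $2^k$, let
$$t^+_s(I)=|\{t\in I:x(t)<s\}|,\qquad t^-_s(I)=|I|-t^+_s(I).$$
Set $F_s(I)=0$ if $k=0$. If $k\ge1$ and $I',I''$ are the halves of $I$, set
$$
F_s(I)=\min\{\beta t^+_s(I),\ \beta t^-_s(I),\ F_s(I')+F_s(I'')+K\}.
$$
The quantities $d^\pm_s=\beta t^\pm_s-F_s$ are nonnegative and satisfy
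$$
d^\pm_s(I)=\max\{0,\ \beta(t^\pm_s-t^\mp_s)(I),\ d^\pm_s(I')+d^\pm_s(I'')-K\}. \tag{5.1}
$$
By induction, $d^+_s$ is nondecreasing and $d^-_s$ is nonincreasing as a function of the set $\{x<s\}$. Put $a^\pm_s=\min\{K,d^\pm_s(I')+d^\pm_s(I'')\}$. Then
$$p_s(I):=F_s(I)-F_s(I')-F_s(I'')=\min(a^+_s,a^-_s)\in[0,K].$$

Let $\Pi(I)=\int_{-1}^1p_s(I)\,ds$. If $|x-x'|\le\delta$ on $I$, then $\{x<s-\delta\}\subset\{x'<s\}\subset\{x<s+\delta\}$ there. So $p_s(I)$ changes by at most $(a^+_{s+\delta}-a^+_{s-\delta})+(a^-_{s-\delta}-a^-_{s+\delta})$. Integrating in $s$, we see that $\Pi(I)$ changes by at most $4K\delta$. Therefore
$$
l(x)=q_0(x(0))+\sum_{k\ge1}2^{-k}\Pi([-2^k,0])
$$
is bounded, and it is Lipschitz on $C_\alpha$ by (2.1) and $w(r)\ge c/r$.

Define
$$
F(I)=\int_Iq_0(x)\,dt+\int_{-1}^1F_s(I)\,ds=\int_Iq_\pm(x)\,dt-\int_{-1}^1d^\pm_s(I)\,ds. \tag{5.2}
$$
By telescoping, $F(I)$ is also $\int_Iq_0(x)\,dt$ plus the sum of $\Pi$ over the dyadic subintervals of $I$ of length at least $2$.

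*Step 2: two regimes of cost at most $\lambda_0$.* For a stationary state, $\mathbb El(X_0)=\lim_k2^{-k}\mathbb EF([0,2^k])$. By (5.2), this is at most $\mathbb Eq_\pm(X(0))$.

Let $e^\varphi$ be the ground state of $-\mathcal L+q_+$. The function $q_+$ is $\beta$-Lipschitz, and uncontrolled solutions with the same noise approach each other at rate $e^{-t}$. So $z\mapsto\log\mathbb E_z\exp(-\int_0^Tq_+(X)\,dt)$ is $\beta$-Lipschitz. Letting $T\to\infty$ gives $|\varphi'|\le\beta$.

Let $P_+$ be the regime of the stationary diffusion with feedback $u=\varphi'(X)$. The eigenvalue equation reads $\mathcal L\varphi+(\varphi')^2=q_++\frac12(\varphi')^2-\lambda_0$. Itô's formula then gives $\mathbb E[q_+(X)+\frac12u^2]=\lambda_0$. Thus $c(P_+)\le\lambda_0$ and $\mathbb E[1-\xi(X(0))]\le\lambda_0/\beta\le1/4$. Reflection gives $P_-$.

*Step 3: an exponential bound.* For a nonnegative functional $\Psi$ of the path on $I=[0,2^k]$, let $\|\Psi\|_*$ be the $L^2(\mathsf n)$ operator norm of $f\mapsto\mathbb E_z[\Psi f(X(2^k))]$, for the uncontrolled process. This norm is monotone and subadditive. By the Markov property it is submultiplicative under concatenation. Also $\|e^{-\int_Iq_\pm}\|_*=e^{-\lambda_0|I|}$. Put
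$$
y_k=e^{\lambda_0|I|}\big\|e^{-\int_Iq_++d^+_1(I)/2}\big\|_*,\qquad z_k=e^{\lambda_0|I|}\big\|e^{-F(I)}\big\|_* .
$$
Since $q_+\ge\beta$ on $\{z<1\}$, we have $y_0\le B$ and
$$-\int_Iq_++\tfrac\beta2(t^+_1-t^-_1)(I)\le-\beta|I|/2\le-\lambda_0|I|.$$
So (5.1) gives $y_k\le2+e^{-K/2}y_{k-1}^2$, and by induction $y_k\le B$.

For $z_k$ with $k\ge1$, let $\mathcal S=\{s\in[-1,1]:p_s(I)=K\}$. If $|\mathcal S|\ge1/2$, then $F(I)\ge F(I')+F(I'')+K/2$.

Suppose instead that $|\mathcal S|<1/2$. For $s\in[-1,1]\setminus\mathcal S$ we have $F_s(I)=\beta\min(t^+_s,t^-_s)(I)$. Let $T_+$ and $T_-$ be the times that $x$ spends in $[1,\infty)$ and in $(-\infty,-1)$ during $I$.

- If $T_+\ge|I|/2$, then $d^+_s(I)=0$ for $s\in[-1,1]\setminus\mathcal S$. By (5.2) and monotonicity, $F(I)\ge\int_Iq_+-d^+_1(I)/2$.
- If $T_-\ge|I|/2$, then likewise $F(I)\ge\int_Iq_--d^-_{-1}(I)/2$. By reflection, this bound also has normalized norm $y_k$.
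- Otherwise $F(I)\ge\beta(|I|-T_+-T_-)+\frac32\beta\min(T_+,T_-)\ge\beta|I|/2$.

Hence $z_k\le e^{-K/2}z_{k-1}^2+2B+1$. Since $z_0\le B$, induction gives $z_k\le2B+2$.

*Step 4: $\lambda\ge\lambda_0$.* Let $N=2^k$ and $T=(n+1)N+1$. For $r\in[1,N+1]$ put
$$\Phi_r=\sum_{j=0}^{n-1}F([r+jN,r+(j+1)N]).$$
Started from $0$, the uncontrolled variable $X(r)$ has a density with respect to $\mathsf n$ that is bounded uniformly in $r\ge1$. By (2.2) and Step 3, every control from the zero history satisfies
$$
\mathbb E\Big[\Phi_r+\tfrac12\int_0^Tu^2dt\Big]\ge n\big(\lambda_0N-\log(2B+2)\big)-C .
$$
By the telescoping formula, the average of $\Phi_r$ over $r$ is at most $\int_0^Tl(X_t)\,dt$. Divide by $T$ and let $n\to\infty$. Proposition 4.4 gives $\lambda\ge\lambda_0-\log(2B+2)/N$.

Letting $N\to\infty$ shows that $P_+$ and $P_-$ are optimal. By Lemma 2.6, their controls are asymptotically optimal from any history and produce different averages of $\xi(X(t))$. ∎

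## 6. Conclusion.

We have found the exact amount of memory that is compatible with a unique long-run optimum, for dissipative SEEs with additive noise, control along the noise directions, and strongly convex control cost. Under a moment condition of order $3/4$ on $\alpha$, the truncated mean $S(N)$ must be compared with $\log N$ for compact control sets and with $\sqrt{\log N}$ in general.

The equivalences concern costs that may be almost periodic in time. For autonomous costs the sufficient conditions remain valid. Theorem 5.2 shows that (1.4) is also necessary for autonomous problems with compact control sets whenever $rw(r)$ has a limit in $[0,\infty]$. We do not know whether (1.3) is necessary for autonomous costs. Convergence rates and the threshold under multiplicative noise also remain open.

## References

[1] H. Berbee, Uniqueness of Gibbs measures and absorption probabilities, *Ann. Probab.* 17 (1989).

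[2] L. Chen, Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, *Automatica* 46 (2010).

[3] G. Cheng, Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions, arXiv:2605.24650.

[4] T. E. Duncan, On the calculation of mutual information, *SIAM J. Appl. Math.* 19 (1970).

[5] F. J. Dyson, Existence of a phase-transition in a one-dimensional Ising ferromagnet, *Comm. Math. Phys.* 12 (1969).

[6] J. Fröhlich, T. Spencer, The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy, *Comm. Math. Phys.* 84 (1982).

[7] M. Fuhrman, Y. Hu, G. Tessitore, Ergodic BSDEs and optimal ergodic control in Banach spaces, *SIAM J. Control Optim.* 48 (2009).

[8] R. B. Griffiths, Correlations in Ising ferromagnets. I, *J. Math. Phys.* 8 (1967).

[9] R. B. Griffiths, M. Kaufman, Spin systems on hierarchical lattices. Introduction and thermodynamic limit, *Phys. Rev. B* 26 (1982).

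[10] G. Guatteri, F. Masiero, Stochastic maximum principle for equations with delay: going to infinite dimensions to solve the non-convex case, arXiv:2306.07422.

[11] P. Hulse, Unique Bernoulli Gibbs states and g-measures, arXiv:2504.15750.

[12] A. Johansson, A. Öberg, M. Pollicott, Phase transitions in long-range Ising models and an optimal condition for factors of g-measures, arXiv:1611.04547.

[13] J. Lehec, Representation formula for the entropy and functional inequalities, *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013).

[14] X. Lin, M. Lise, N. Touzi, Path-dependent ergodic optimal control and backward stochastic differential equations, arXiv:2606.06757.

[15] G. Liu, J. Song, M. Wang, Anticipated backward stochastic evolution equations and maximum principle for path-dependent systems in infinite dimensions, arXiv:2504.18798.

[16] W. Meng, J. Shi, T. Wang, J.-F. Zhang, A general maximum principle for optimal control of stochastic differential delay systems, arXiv:2302.03339.

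[17] H. Osada, H. Spohn, Gibbs measures relative to Brownian motion, *Ann. Probab.* 27 (1999).

[18] J. B. Rogers, C. J. Thompson, Absence of long-range order in one-dimensional spin systems, *J. Stat. Phys.* 25 (1981).

[19] B. Simon, A. D. Sokal, Rigorous entropy-energy arguments, *J. Stat. Phys.* 25 (1981).

[20] J. Sun, H. Wang, J. Yong, Turnpike properties for stochastic linear-quadratic optimal control problems, *Chin. Ann. Math. Ser. B* 43 (2022).

[21] E. Trélat, C. Zhang, Integral and measure-turnpike properties for infinite-dimensional optimal control systems, *Math. Control Signals Systems* 30 (2018).

[22] D. R. Wells, *Some moment inequalities and a result on multivariable unimodality*, PhD thesis, Indiana University, 1977.

[23] F. M. J. Willems, Y. M. Shtarkov, T. J. Tjalkens, The context-tree weighting method: basic properties, *IEEE Trans. Inform. Theory* 41 (1995).
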